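# Score-Based Generative Modeling in Rényi Divergence at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based generative model turns noise into data by reversing a diffusion with estimated scores. For uniformly accurate scores, De Bortoli et al. (2021) bound its total variation error by a score term, a discretization term and a mixing term. We construct a sampler for which only the score term remains, and we bound every Rényi divergence in both directions. If the integrated squared score error is $\mathcal E^2$, the divergence of order $q$ is $O(q\mathcal E^2)$, with a universal constant. For sub-Gaussian data in $\mathbb R^d$ of coordinate scale $\rho$, smoothed at variance $\delta$, and a denoiser error at most $\rho$, the expected number of score evaluations is $O(1+d\log(1+\rho^2/\delta))$. It depends neither on the accuracy nor on $q$. Under the hypotheses of De Bortoli et al., the smoothing can be dropped. We also prove a lower bound that matches this cost up to one logarithmic factor. Thus Rényi accuracy requires nearly $d$ evaluations, whereas about $\sqrt d$ suffice in total variation.

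## 1 Introduction

*Score-based generative modeling* (SGM) starts from a process that drowns the data in Gaussian noise. The logarithmic gradients of its marginals, called scores, are learned and then used to run the process backwards (Song et al., 2021). Theorem 1 of De Bortoli et al. (2021) gave the first quantitative guarantee for this procedure. Let the data density be smooth and dissipative, and let the noising process be Ornstein–Uhlenbeck with rate $\alpha>0$ and horizon $U$. If the score error is everywhere at most $\mathtt M$, the Euler–Maruyama scheme with maximal step $\bar\gamma$ has total variation (TV) error at most

$$C_\alpha(\mathtt M+\bar\gamma^{1/2})\,e^{D_\alpha U}+B_\alpha e^{-\alpha^{1/2}U}.\tag{1}$$

Later work obtained polynomial bounds from $L^2$ score errors (Chen et al., 2023). With early stopping and no smoothness, the number of evaluations for TV error $\varepsilon$ fell to $\widetilde O(d/\varepsilon^2)$ (Benton et al., 2024), then $\widetilde O(d/\varepsilon)$ (Li and Yan, 2025), then $d\,\mathrm{polylog}(d/\varepsilon)$ (Chen et al., 2026a). Wang and Zhang (2026) and Chen et al. (2026b) reached $\sqrt d\,\mathrm{polylog}(d/\varepsilon)$ for sufficiently accurate scores, matching the lower bound of Xun and Price (2026).

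A TV bound says nothing about events rarer than $\varepsilon$. The model may produce with probability $\varepsilon$ an outcome whose true probability is $e^{-d}$. Rényi divergences of order $q>1$ exclude this. The closest earlier result is that of Liu et al. (2026). For sub-Gaussian data with Lipschitz scores, they reach Rényi error $\varepsilon$ with a number of steps proportional to $q^3/\varepsilon$. They assume exponential moments of the score error, which covers uniform errors. Their bound contains the same three kinds of terms as (1). This paper makes three contributions.

**A bound with the score error as its only term.** Under a uniform score error, Theorem 1 controls all Rényi divergences, in both directions, with no discretization or mixing term. The cost is independent of $q$ and of the accuracy, and no Lipschitz condition is imposed. For data in a fixed cube with fixed smoothing, the cost is $O(d)$, without logarithms. Corollary 2 replaces (1) by $C\mathtt M\sqrt{1+U}$.

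**A nearly matching lower bound.** Theorem 3 shows that no algorithm improves on this cost by more than a logarithmic factor, jointly in the dimension and the signal-to-noise ratio. The hard targets are "Gaussian pancakes", known from computational lower bounds (Diakonikolas et al., 2017; Bruna et al., 2021; Song, 2024). We combine them with Dirichlet's pigeonhole argument and need no computational assumption.

**Certified reverse transitions.** Like Chen et al. (2026a), we sample each transition by rejection. Like them, we use the circular interpolation of Maurey and Pisier (Pisier, 1986) and a Poisson number of tests, a device from exact simulation (Beskos et al., 2006). Their estimator is clipped, which leaves an additive error. We avoid this error with a proposal that dominates the target and with deterministic bounds obtained from convexity. Adaptive steps based on the posterior covariance appear in Wang and Zhang (2026) and Chen et al. (2026b). Our step rule has to be valid on every trajectory, however unlikely. Dimension-free exact sampling of a single Gaussian tilt is also the subject of the preprint arXiv:2612.35381, and we claim no priority for that subproblem.

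**Notation.** Let $\gamma=\mathcal N(0,I_d)$ and $\Gamma=\gamma\otimes\gamma$. For $q>1$, let $\mathrm R_q(\mu|\nu)=(q-1)^{-1}\log\int(d\mu/d\nu)^q\,d\nu$, and let $\mathrm R_1=\mathrm{KL}$. This divergence is nondecreasing in $q$, satisfies data processing, and is lower semicontinuous for TV convergence (van Erven and Harremoës, 2014). Hölder's inequality gives, for any event $\mathsf A$,

$$\mu(\mathsf A)\le\big(e^{\mathrm R_q(\mu|\nu)}\nu(\mathsf A)\big)^{1-1/q}.\tag{2}$$

The letter $C$ denotes universal constants that may change between occurrences. We fix

$$a=10^{-4},\qquad \kappa=a^2/12,\qquad \lambda=\pi/2,\qquad \omega(z)=(1+|z|^2/d)^{1/2}.$$

Only score evaluations are counted. Arithmetic and draws from standard distributions are exact and free. Complete proofs are in the appendices.

## 2 Denoising Diffusions and Rényi Guarantees

### 2.1 Setting and Assumptions

Let $Y\sim p_{\rm data}$ and $Z\sim\gamma$ be independent. Write $p_t$ for the law of $Y+\sqrt tZ$ and for its density. The target is $p_\delta$ for a given $\delta\ge0$, so $\delta=0$ corresponds to $p_{\rm data}$ itself.

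**A1.** For a known $\rho>0$, $\ \mathbb E\exp(|Y|^2/\rho^2)\le e^d$.

Every sub-Gaussian law satisfies A1 for some $\rho$. Every law on the centered ball of radius $R$ satisfies it with $\rho=R/\sqrt d$. Set $T=\max(\delta,d^2\rho^2/\kappa)$.

**A2.** The estimate $s$ is measurable, and there is a nonincreasing $M:[0,T]\to[0,\infty)$ such that $|s(t,x)-\nabla\log p_t(x)|\le M(t)$ for all $t\in[\delta,T]$ and $x\in\mathbb R^d$. Moreover,

$$\mathcal E^2:=\int_0^TM(t)^2\,dt+\mathbf 1_{\{\delta=0\}}M(0)^2\le1.$$

The last assumption is used only when $\delta=0$.

**A3.** The law $p_{\rm data}$ has a positive $\mathrm C^1$ density, and $|\nabla\log p_{\rm data}(x)|\le A(1+|x|)$ for a known $A\ge1$.

For $\delta>0$ we define

$$\mathcal I=d\log(1+\rho^2/\delta).$$

This is twice the capacity of the $d$-dimensional Gaussian channel with signal-to-noise ratio $\rho^2/\delta$.

### 2.2 Convergence Results

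**Theorem 1.** *Assume A1 and A2, and also A3 if $\delta=0$. Algorithm 2 terminates almost surely, and its output law $\hat p$ satisfies*

$$\max\{\mathrm R_q(\hat p|p_\delta),\ \mathrm R_q(p_\delta|\hat p)\}\le Cq\,\mathcal E^2\qquad\text{for all }q\ge1.\tag{3}$$

*Its expected number of evaluations of $s$ is at most:*

*(a) $C(1+\mathcal I)$, if $\delta>0$ and it is known that $tM(t)\le\rho$ on $[\delta,T]$;*

*(b) $C(\mathcal I+d\log(2d))$, if $\delta>0$;*

*(c) $Cd\log(2d(1+A\rho))$, if $\delta=0$.*

*Sketch of proof.* Each reverse transition, including the one that starts from pure noise, is a Gaussian tilt. For a short enough step, it can be sampled with $O(1)$ expected evaluations, and only the score error perturbs its law (Proposition 5). Whenever the noise variance halves, $2d$ further evaluations certify how short the steps must be (Proposition 6). The Rényi errors add up along the chain. Appendix D contains the full argument. ∎

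The condition in (a) says that the denoiser $x+ts(t,x)$ has error at most $\rho$. For data in a ball of radius $R$, the cost in (a) is at most $C(1+R^2/\delta)$, whatever the dimension.

The bound (3) controls events of arbitrarily small probability. Put $L=\log(1/p_\delta(\mathsf A))$ and $\hat L=\log(1/\hat p(\mathsf A))$. By (2), $\hat L\ge L-L/q-Cq\mathcal E^2$ for all $q\ge1$, and the same holds with $L$ and $\hat L$ exchanged. Optimizing over $q$ gives

$$\Big|\sqrt{\log(1/\hat p(\mathsf A))}-\sqrt{\log(1/p_\delta(\mathsf A))}\Big|\le C\mathcal E\qquad\text{whenever }p_\delta(\mathsf A)>0.$$

Two examples show the limits of what a bound like (3) can say. Any sampler satisfying (3) is exact when the scores are exact. In both examples, $p_{\rm data}$ is the point mass at $0$.

- *The order $q\mathcal E^2$ is optimal.* Let $s$ be the score of a point mass at a nearby $v$. Then $\mathcal E^2\le2|v|^2/\delta$, while the divergence equals $q|v|^2/(2\delta)$.
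- *An $L^2$ error cannot replace A2.* Let $s$ be the score of the law that moves mass $\varepsilon$ to a point $v$ with $|v|^2=d\rho^2$. By de Bruijn's identity, the integrated squared $L^2(p_t)$ error is at most $-2\log(1-\varepsilon)$. Yet $\mathrm R_2(\hat p|p_\delta)=\log(1+\varepsilon^2(e^{d\rho^2/\delta}-1))$.

We now return to the setting of (1). The hypotheses below are among those of De Bortoli et al. (2021). Their conditions on second and third derivatives are not needed.

**Corollary 2.** *Let $p_{\rm data}$ be positive and $\mathrm C^1$. Suppose that, for some $A\ge1$, $\mathtt m_1>0$ and $d_1\ge0$,*

$$|\nabla\log p_{\rm data}(x)|\le A(1+|x|),\qquad\langle\nabla\log p_{\rm data}(x),x\rangle\le-\mathtt m_1|x|^2+d_1|x|.$$

*Put $\rho^2=4/\mathtt m_1+4d_1^2/(d\mathtt m_1^2)$ and $T=d^2\rho^2/\kappa$. Put $U=\log(1+\alpha T)/(2\alpha)$ if $\alpha>0$, and $U=T/2$ if $\alpha=0$. Suppose that the scores of $d\mathbf X_u=-\alpha\mathbf X_u\,du+\sqrt2\,d\mathbf B_u$, $\mathbf X_0\sim p_{\rm data}$, are known on $[0,U]$ with uniform error $\mathtt M\le(1+2U)^{-1/2}$. Then $Cd\log(2d(1+A\rho))$ expected evaluations produce a sample whose law satisfies, for all $q\ge1$,*

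$$\max\{\mathrm R_q(\hat p|p_{\rm data}),\mathrm R_q(p_{\rm data}|\hat p)\}\le Cq\mathtt M^2(1+U),\qquad\|\hat p-p_{\rm data}\|_{\rm TV}\le C\mathtt M\sqrt{1+U}.$$

### 2.3 Optimality of the Cost

In the next result, a sampler is any randomized algorithm that accesses the target only by evaluating $s$. It may choose the points and noise levels adaptively and without restriction.

**Theorem 3.** *Let $d\ge1$, $\rho,\delta>0$, $q>1$ and $\varepsilon_0\in(0,1]$. Suppose that a sampler achieves $\mathrm R_q(\hat p|p_\delta)\le1$ whenever A1 and A2 hold with $\mathcal E\le\varepsilon_0$ and $tM(t)\le\rho$. Then, on the exact scores of $\mathcal N(0,\rho^2I_d/4)$, its expected number of evaluations is at least*

$$\frac{(1-1/q)\,\mathcal I}{C\log\big(2(d+\mathcal I)/\varepsilon_0\big)}-2.$$

*Sketch of proof.* Concentrate the Gaussian on the hyperplanes $\langle w,y\rangle\in\frac12+\mathbb Z$. Midway between them the density is tiny, but by symmetry the score is almost unchanged. By pigeonhole, for some $w$, all queries and the output fall in such regions more often than (2) allows. Appendix E contains the full argument. ∎

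For fixed $q,\rho,\delta$ and polynomially accurate scores, the optimal cost therefore lies between $\Omega(d/\log d)$ and $O(d)$. The obstruction concerns only one direction of the divergence.

**Proposition 4.** *Fix $q>1$, $\rho=1$ and $\delta\in(0,1)$. Assume A1, and assume A2 with $T$ replaced by $\infty$ and $\mathcal E\le d^{-2q-1}$. Then some sampler achieves $\mathrm R_q(p_\delta|\hat p)=O(d^{-1/2})$ with $O(\sqrt d\log^6(2d))$ expected evaluations. The implied constants depend on $q$ and $\delta$.*

## 3 Reverse Transitions without Discretization

### 3.1 Reverse Transitions as Gaussian Tilts

We index the reverse process by the precision $\beta=1/t$, as in stochastic localization (El Alaoui and Montanari, 2022). Let $\Theta_\beta=\beta Y+\mathbf B_\beta$, where $\mathbf B$ is a Brownian motion independent of $Y$. Then $\Theta_0=0$ and $\Theta_\beta/\beta\sim p_{1/\beta}$. Given the path up to time $\beta$, the law of $Y$ is $\mu_{\beta,\Theta_\beta}$, where

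$$\mu_{\beta,\theta}(dy)\propto\exp(\langle\theta,y\rangle-\beta|y|^2/2)\,p_{\rm data}(dy).$$

By Tweedie's formula, the mean of $\mu_{\beta,\theta}$ is $m_\beta(\theta)=t\theta+t\nabla\log p_t(t\theta)$. Let $\hat m_\beta(\theta)=t\theta+ts(t,t\theta)$. Since $M$ is nonincreasing, $tM(t)^2\le\mathcal E^2\le1$. Hence, for $t\in[\delta,T]$ with $t>0$,

$$|\hat m_\beta-m_\beta|\le tM(t)\le\beta^{-1/2}.\tag{4}$$

Fix a center $c\in\mathbb R^d$ and a step $h>0$. Given $\Theta_\beta=\theta$, write $\Theta_{\beta+h}=\theta(z):=\theta+hc+\sqrt h\,z$. Then $z$ has law $e^f\gamma$, where

$$f(z)=\log\int\exp\big(\sqrt h\langle z,y-c\rangle-h|y-c|^2/2\big)\,\mu_{\beta,\theta}(dy).$$

The function $f$ is smooth and convex, and differentiation gives

$$\nabla f(z)=\sqrt h\,\big(m_{\beta+h}(\theta(z))-c\big),\qquad\Delta f(z)+|\nabla f(z)|^2=h\int|y-c|^2\,d\mu_{\beta+h,\theta(z)}.\tag{5}$$

### 3.2 Sampling a Tilt from an Inexact Gradient

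An estimate $g$ of $\nabla f$ need not be a gradient, so we first attach a law to it. For $x,u\in\mathbb R^d$ and $\vartheta\in[0,\pi/2]$, set

$$z_\vartheta=x\sin\vartheta+u\cos\vartheta,\qquad w_\vartheta=x\cos\vartheta-u\sin\vartheta,\qquad W_\vartheta=\lambda\langle g(z_\vartheta),w_\vartheta\rangle.$$

Let $L_g(x,u)=\mathbb E_\vartheta W_\vartheta$, where $\vartheta$ is uniform. For measurable $g$ with $|g|\le2a\omega$, let $\Pi_g\propto e^{L_g}\Gamma$, and let $\nu_g$ be its first marginal. Lemma 7 shows that these laws are well defined. If $g=\nabla f$ with $f\in\mathrm C^1$, then $L_g=f(x)-f(u)$, so $\nu_g\propto e^f\gamma$.

Call $g$ *admissible* if $g=\nabla\phi+e$, where $\phi\in\mathrm C^2$ is convex, $e$ is measurable, and

$$\Delta\phi+|\nabla\phi|^2\le a^2\omega^2,\qquad|e|\le a\omega/\sqrt d.\tag{6}$$

The algorithm does not need to know this decomposition.

> **Algorithm 1: Tilt$(g)$.** Repeat the following round until it returns.
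>
> 1. Draw $z\sim\mathcal N(0,(1-\pi^2a^2/d)^{-1}I_d)$. Continue with probability $\exp(\lambda^2|g(z)|^2/2-2\lambda^2a^2\omega(z)^2)$. Otherwise abandon the round.
> 2. Draw $w\sim\mathcal N(\lambda g(z),I_d)$ and a uniform $\vartheta\in[0,\pi/2]$. Set $x=z\sin\vartheta+w\cos\vartheta$ and $u=z\cos\vartheta-w\sin\vartheta$.
> 3. Set $\Omega=1+(|x|^2+|u|^2)/d$ and $D=\lambda\big(2\max_{v\in\{\pm2x,\pm2u\}}\langle g(v),v\rangle+9a\Omega\big)$.
> 4. Run a $\mathrm{Poisson}(2D^2)$ number of independent tests. In each test, draw $r$ uniformly in $[0,1]$. Draw two independent angles $\vartheta_1,\vartheta_2$ with density proportional to $e^{rW_\vartheta}$, by accepting uniform angles with probability $e^{r(W_\vartheta-D)}$. The test fails with probability $(1-r)(W_{\vartheta_1}-W_{\vartheta_2})^2/(4D^2)$.
> 5. If no test fails, return $x$.

**Proposition 5.** *(a) If $g$ is admissible, Tilt$(g)$ returns a sample of $\nu_g$ and uses at most $C$ evaluations of $g$ in expectation.*

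*(b) If $|g|,|g'|\le2a\omega$ and $|g-g'|\le\eta$ everywhere, then $\int(d\nu_{g'}/d\nu_g)^q\,d\nu_g\le e^{Cq^2\eta^2}$ for all $q\ge1$.*

### 3.3 Certified Step Sizes

By (5), admissibility requires a bound on a posterior second moment. We obtain it from *anchors* $(c_j,S_j)$ attached to the precisions $b_j=2^j/\rho^2$. Let $(c_0,S_0)=(0,d)$. For $j\ge1$ with $b_j\le1/\delta$, the anchor computed at a point $\theta^\star$ is

$$c_j=\theta^\star/b_j,\qquad S_j=\sum_{i=1}^d\Big(2+\sqrt{b_j}\,\max_\pm\big|\langle\hat m_{b_j}(\theta^\star\pm\sqrt{b_j}\,\mathbf e_i)-c_j,\ \mathbf e_i\rangle\big|\Big)^2,\tag{7}$$

where $(\mathbf e_i)$ is the canonical basis. This costs $2d$ evaluations, and $S_j\ge d$ for every $j$.

**Proposition 6.** *Assume A1 and A2. Let either $j=0$ and $\beta>0$, or $j\ge1$ and $\beta\ge2b_j$. Then, for all $\theta^\star$ and $\theta$,*

$$\Big(\int|y-c_j|^2\,d\mu_{\beta,\theta}\Big)^{1/2}\le\sqrt{S_j/b_j}+2|\theta-\beta c_j|/b_j.\tag{8}$$

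*If the anchor is computed at $\theta^\star=\Theta_{b_j}$, then $\mathbb E S_j^4\le Cd^4$.*

Let $\mathrm{Proj}\,g$ be the field obtained by projecting each $g(z)$ onto the centered ball of radius $a\omega(z)/\sqrt d$. We apply it only where the true gradient lies in that ball. Cases (a), (b) and (c) below are those of Theorem 1, and $1/0=\infty$.

> **Algorithm 2.** Start from $(\beta,\theta)=(0,0)$. While $\beta<1/\delta$:
>
> 1. If $\beta=b_i$ for some $i\ge1$, put $t=1/\beta$ and $x=t\theta$. If in addition $\delta=0$ and $2A\sqrt{dt}\,(1+|x|)\le a$, set $g(z)=\sqrt t\,s(0,x+\sqrt tz)$ and **return** $x+\sqrt t\,\mathrm{Tilt}(\mathrm{Proj}\,g)$. If $\beta=b_i$ and the algorithm has not returned, compute $(c_i,S_i)$ at $\theta^\star=\theta$.
> 2. Let $j\ge0$ be the smallest index with $\beta<4b_j$. Put $K=\lceil S_j+|\theta-\beta c_j|^2/b_j\rceil$.
> 3. In case (a), set $h=\kappa b_j/K$. In cases (b) and (c), set $h=\kappa\min(b_j,\beta)/K$ if $\beta>0$, and $h=\kappa b_0/d^2$ if $\beta=0$. Shorten $h$ just enough that the step jumps over neither $1/\delta$ nor any $b_i$ with $i\ge1$.
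> 4. Set $g(z)=\sqrt h\,(\hat m_{\beta+h}(\theta+hc_j+\sqrt hz)-c_j)$. In cases (b) and (c), replace $g$ by $\mathrm{Proj}\,g$ if $\beta=0$.
> 5. Update $(\beta,\theta)\leftarrow(\beta+h,\ \theta+hc_j+\sqrt h\,\mathrm{Tilt}(g))$.
>
> When the loop ends, **return** $\delta\theta$.

## 4 Discussion

Under the uniform score error used by De Bortoli et al. (2021), the discretization and mixing terms can be removed, and total variation can be strengthened to all Rényi divergences. The cost of this guarantee is the capacity of the noising channel, up to a logarithmic factor.

The results have limitations. The cost is bounded in expectation, and the constants are far too large for practical use. If only TV accuracy at a polynomial level is required, the samplers of Wang and Zhang (2026) and Chen et al. (2026b) are cheaper in high dimension and tolerate $L^2$ errors. Theorem 3 applies to samplers that must tolerate some error $\varepsilon_0>0$, so it does not cover those that rely on infinitely precise scores. We also leave open the logarithmic gap between Theorems 1 and 3.

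## A Organization of the Appendices

Appendix B analyzes Algorithm 1, and Appendix C analyzes the anchors. Appendix D combines them to prove Theorem 1 and Corollary 2. Appendix E proves Theorem 3 and can be read independently. Appendix F proves Proposition 4.

## B Gaussian Tilts

### B.1 Preliminary Estimates

For $0\le r\le1/4$ we have

$$\int e^{r\omega^2}d\gamma=e^r(1-2r/d)^{-d/2}\le e^{3r}.\tag{9}$$

The first lemma is the Maurey–Pisier inequality, written for a general vector field.

**Lemma 7.** *If $g$ is measurable with at most linear growth, then*

$$1\le\int e^{L_g}\,d\Gamma\le\int e^{\lambda^2|g|^2/2}\,d\gamma.$$

*Proof.* For each $\vartheta$, the pair $(z_\vartheta,w_\vartheta)$ has law $\Gamma$ under $\Gamma$. Hence $\int L_g\,d\Gamma=0$, and Jensen's inequality gives the lower bound. For the upper bound, use $e^{L_g}\le\mathbb E_\vartheta e^{W_\vartheta}$ and integrate out $w_\vartheta$. ∎

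The second lemma shows that four evaluations bound $W_\vartheta$ at every angle.

**Lemma 8.** *Let $g$ be admissible, and let $D=D(x,u)$ be as in Algorithm 1. For all $x,u,\vartheta$, we have $D>0$ and $|W_\vartheta|\le D$. Moreover, $\int e^{4D}d\Gamma\le C$.*

*Proof.* Let $G=\max_v\langle\nabla\phi(v),v\rangle$, where $v$ ranges over $\{\pm2x,\pm2u\}$. By convexity, $\phi-\phi(0)\le G$ at these four points, and hence on their convex hull. The hull contains $0$, $-z_\vartheta$ and $z_\vartheta\pm w_\vartheta$. Therefore $G\ge0$, and

$$\pm\langle\nabla\phi(z_\vartheta),w_\vartheta\rangle\le\phi(z_\vartheta\pm w_\vartheta)-\phi(z_\vartheta)\le\phi(z_\vartheta\pm w_\vartheta)+\phi(-z_\vartheta)-2\phi(0)\le2G.$$

By (6), $|\langle e(z_\vartheta),w_\vartheta\rangle|\le a\Omega$, and $|\langle e(v),v\rangle|\le4a\Omega$ at the four points. It follows that

$$|W_\vartheta|\le\lambda(2G+a\Omega)\le D\le\lambda(2G+17a\Omega).$$

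This proves the first two claims.

By Cauchy–Schwarz and (9), it remains to bound $\int e^{8\pi G}d\Gamma$. Put $F(x)=\phi(4x)-\phi(2x)$. Convexity gives $\langle\nabla\phi(2x),2x\rangle\le F(x)$, so $\int e^{8\pi G}d\Gamma\le4\int e^{8\pi F}d\gamma$. By Itô's formula and (6),

$$\int F\,d\gamma=\frac12\int_4^{16}\mathbb E\,\Delta\phi(\mathbf B_r)\,dr\le\frac{a^2}2\int_4^{16}(1+r)\,dr=66a^2.$$

We also have $|\nabla F|\le20a\omega$. Jensen's inequality in $u$, followed by Lemma 7 for the field $8\pi\nabla F$, gives

$$\int e^{8\pi(F-\int Fd\gamma)}d\gamma\le\int e^{8\pi(F(x)-F(u))}d\Gamma\le\int e^{3200\pi^4a^2\omega^2}d\gamma.$$

Since $3200\pi^4a^2<1/4$, the last integral is bounded by (9). ∎

### B.2 Proof of Proposition 5

(a) All probabilities in Algorithm 1 lie in $[0,1]$, by Lemma 8 and the bound $|g|\le2a\omega$. Let $Z_a=\int e^{2\lambda^2a^2\omega^2}d\gamma$, which lies in $[1,2]$ by (9). The Gaussian in line 1 has density $e^{2\lambda^2a^2\omega^2}/Z_a$ with respect to $\gamma$. Thus a round reaches line 2 and produces $(z,w)$ with sub-probability density $e^{\lambda\langle g(z),w\rangle}/Z_a$ with respect to $\Gamma$.

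The map in line 2 is an orthogonal involution, so $(z,w)=(z_\vartheta,w_\vartheta)$. After averaging over $\vartheta$, the pair $(x,u)$ has sub-probability density

$$e^{\Lambda(1)}/Z_a,\qquad\text{where }\Lambda(r)=\log\mathbb E_\vartheta e^{rW_\vartheta}.$$

Given $(x,u)$ and $r$, we have $\mathbb E(W_{\vartheta_1}-W_{\vartheta_2})^2=2\Lambda''(r)$. A test therefore fails with probability

$$\frac1{2D^2}\int_0^1(1-r)\Lambda''(r)\,dr=\frac{\Lambda(1)-\Lambda'(0)}{2D^2}.$$

Since $\Lambda'(0)=L_g$, all tests pass with probability $e^{L_g-\Lambda(1)}$. A round thus accepts $(x,u)$ with density $e^{L_g}/Z_a$, and the output has law $\nu_g$.

By Lemma 7, a round succeeds with probability at least $1/2$. Each tilted angle takes at most $e^{2D}$ trials on average, and $e^{\Lambda(1)}\le e^D$. The expected cost of a round is therefore at most

$$5+\int4D^2e^{3D}\,d\Gamma\le C,$$

by Lemma 8. Wald's identity completes the proof of (a).

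(b) Put $V=L_{g'-g}$, so that $\Pi_{g'}\propto e^V\Pi_g$. Lemma 7 and (9) give $\|d\Pi_g/d\Gamma\|_{L^2(\Gamma)}\le2$. By Cauchy–Schwarz and Lemma 7,

$$\int e^{rV}d\Pi_g\le2e^{\lambda^2r^2\eta^2}\qquad\text{for all }r\in\mathbb R.$$

Hence $V$ has sub-Gaussian norm at most $C\eta$ under $\Pi_g$. Centering changes this norm by at most a constant factor, so the centered log-Laplace transform $\psi$ of $V$ satisfies $0\le\psi(r)\le Cr^2\eta^2$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Therefore

$$\log\int(d\Pi_{g'}/d\Pi_g)^q\,d\Pi_g=\psi(q)-q\psi(1)\le Cq^2\eta^2.$$

Data processing transfers this bound to the first marginals. ∎

## C Proof of Proposition 6

We use Chebyshev's association inequality in the following form. If a probability measure is reweighted by a nonincreasing function of $|y-c|$, the mean of any nondecreasing function of $|y-c|$ does not increase.

**The case $j=0$.** By association, $\mu_{\beta,0}$ satisfies A1. By Jensen's inequality, its second moment is at most $d\rho^2$. Put $v^2=\int|y|^2d\mu_{\beta,\theta}$. Applying Jensen's inequality again,

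$$\mathrm{KL}(\mu_{\beta,\theta}|\mu_{\beta,0})=\langle\theta,m_\beta(\theta)\rangle-\log\int e^{\langle\theta,y\rangle}d\mu_{\beta,0}\le|\theta|(v+\rho\sqrt d).$$

The Donsker–Varadhan inequality gives $v^2/\rho^2\le d+\mathrm{KL}(\mu_{\beta,\theta}|\mu_{\beta,0})$. Hence $v^2-d\rho^2\le\rho^2|\theta|(v+\rho\sqrt d)$, so $v\le\rho\sqrt d+\rho^2|\theta|$. This implies (8).

**The case $j\ge1$.** We drop the index $j$. Let $\xi=\sqrt b\,(y-c)$ and $\psi_i(r)=\log\int e^{r\xi_i}d\mu_{b,\theta^\star}$. Then

$$\psi_i'(\pm1)=\sqrt b\,\langle m_b(\theta^\star\pm\sqrt b\,\mathbf e_i)-c,\ \mathbf e_i\rangle.$$

Put $\alpha_i=\max_\pm|\psi_i'(\pm1)|$. By (4) and (7),

$$\sum_i(\alpha_i+1)^2\le S\le\sum_i(\alpha_i+3)^2.\tag{10}$$

Convexity and $\psi_i(0)=0$ give $\psi_i(\pm1)\le\alpha_i$, so $\int\cosh\xi_i\,d\mu_{b,\theta^\star}\le e^{\alpha_i}$. The function $r\mapsto\cosh\sqrt r$ is convex. Hence $(\int\xi_i^2\,d\mu_{b,\theta^\star})^{1/2}\le\alpha_i+\log2$, and (10) yields

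$$\int|y-c|^2d\mu_{b,\theta^\star}\le S/b.$$

The measure $\mu_{\beta,\theta}$ is obtained from $\mu_{b,\theta^\star}$ by reweighting with $\exp(-(\beta-b)|y-c'|^2/2)$, where $c'=c+(\theta-\beta c)/(\beta-b)$. Association around $c'$ and two triangle inequalities give

$$\Big(\int|y-c|^2d\mu_{\beta,\theta}\Big)^{1/2}\le\sqrt{S/b}+2|c'-c|.$$

Since $\beta-b\ge b$, this proves (8).

**The moment bound.** Let $\theta^\star=\Theta_b$. Then $\sqrt b\,(Y-c)=-\mathbf B_b/\sqrt b$ has law $\gamma$, so $\mathbb Ee^{\psi_i(r)}=e^{r^2/2}$. Put $\bar\psi_i=\max_\pm\psi_i(\pm2)$, so that $\mathbb Ee^{\bar\psi_i}\le2e^2$. By convexity, $\psi_i\le\bar\psi_i$ on $[-2,2]$ and $\psi_i(r)\ge-\psi_i(-r)$. Hence $|\psi_i|\le\bar\psi_i$ on this interval, and comparing with chords gives $\alpha_i\le2\bar\psi_i$. Thus $\mathbb E\alpha_i^8\le C$. Minkowski's inequality and (10) give $\mathbb ES^4\le Cd^4$. ∎

## D Proofs of the Convergence Results

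### D.1 Error of a Single Step

A *step* is a call to Tilt. At each step, let $g$ be the field passed to Tilt, and let $f$ be the exact log-tilt. For an ordinary step, $f$ is given by Section 3.1 with $c=c_j$. For the final step of case (c), $f(z)=\log p_{\rm data}(x+\sqrt tz)$.

**Lemma 9.** *Along every trajectory and at every step $k$, the field $g$ is admissible, $|\nabla f|\le a\omega$, and $|g-\nabla f|\le\eta_k$. The number $\eta_k$ is determined by the previous steps, and $\sum_k\eta_k^2\le2\mathcal E^2$.*

*Proof.* For a step from $\beta$ to $\beta'=\beta+h$, put $t'=1/\beta'\in[\delta,T]$ and $\eta_k=\sqrt h\,t'M(t')$.

*Steps without projection.* We have $h\le\kappa b_j/K$ and $K\ge d$. If $j\ge1$, the minimality of $j$ gives $\beta'\ge2b_j$. Also $\theta(z)-\beta'c_j=\theta-\beta c_j+\sqrt hz$. By (5) and (8),

$$\Delta f+|\nabla f|^2\le3h\Big(\frac{S_j}{b_j}+\frac{4|\theta-\beta c_j|^2}{b_j^2}+\frac{4h|z|^2}{b_j^2}\Big)\le12\kappa+\frac{12\kappa^2|z|^2}{d^2}\le a^2\omega^2.$$

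By (4), $|g-\nabla f|\le\eta_k$. In case (a) with $j=0$, we have $\eta_k^2\le h\rho^2\le\kappa/d$. In all other situations $h\le\kappa\beta/d$, so $\eta_k^2\le h/\beta'\le\kappa/d$. Thus (6) holds with $\phi=f$.

*Steps with projection.* At the first step of cases (b) and (c), equations (5) and (8) give

$$|\nabla f(z)|\le\sqrt{\kappa/d}+2\kappa|z|/d^2\le a\omega(z)/\sqrt d.$$

At the final step of case (c), the test in line 1 implies $t\le1/d$. By A3,

$$|\nabla f(z)|\le A\sqrt t\,(1+|x|+\sqrt t|z|)\le\frac a{2\sqrt d}\Big(1+\frac{|z|}{\sqrt d}\Big)\le\frac{a\omega(z)}{\sqrt d}.$$

For this step we put $\eta_k=\sqrt tM(0)\le M(0)$. In both situations the projection cannot increase the distance to $\nabla f$, and (6) holds with $\phi=0$.

*Summation.* For a step from $\beta$ to $\beta'$, let $t=1/\beta\in(0,\infty]$. The quantity $ht'^2=t'(1-t'/t)$ is at most the length of the interval $[t',\min(t,2t'))$. These intervals are disjoint subsets of $[0,2T]$, and $M(t')\le M(r/2)$ for $r$ in such an interval. These steps therefore contribute at most $\int_0^{2T}M(r/2)^2dr=2\int_0^TM^2$. The final step of case (c) adds at most $M(0)^2$. ∎

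### D.2 The Ideal Chain

The *ideal chain* follows Algorithm 2, but draws from $\nu_{\nabla f}$ instead of calling Tilt. Its anchors and step sizes are still computed from $s$. For either chain, let $N$ be the number of steps plus $d$ times the number of anchors computed.

**Lemma 10.** *The ideal chain terminates almost surely and outputs a sample of $p_\delta$. For this chain, $\|N\|_{L^2}$ satisfies the cost bound of Theorem 1 in each of the three cases.*

*Proof.* Each new precision is a function of the past and takes countably many values. Conditioning on these values and using Section 3.1, we can realize the ideal chain by reading the single path $(\Theta_\beta)$ at the chosen precisions. On termination, the output is $\delta\Theta_{1/\delta}$ if $\delta>0$. If $\delta=0$, the final draw has law $\mu_{\beta,\Theta_\beta}$ and can be taken equal to $Y$. It therefore suffices to bound $N$.

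Call *stage $j$* the set of steps that use index $j$ in line 2. Throughout this stage,

$$K\le K_j:=1+S_j+\sup_{\beta\le4b_j}|\Theta_\beta-\beta c_j|^2/b_j.$$

For $j\ge1$, we have $\Theta_\beta-\beta c_j=\mathbf B_\beta-(\beta/b_j)\mathbf B_{b_j}$. For $j=0$, we have $|\Theta_\beta|\le4b_0|Y|+|\mathbf B_\beta|$, and A1 gives $\mathbb P(b_0|Y|^2>d+r)\le e^{-r}$. Doob's inequality and Proposition 6 therefore give $\|K_j\|_{L^4}\le Cd$.

At most three steps of a stage are shortened. If $j\ge1$, or in case (a), every other step has length at least $\kappa b_j/K_j$, so the stage has at most $CK_j$ steps. In cases (b) and (c), each unshortened step of stage 0 after the first multiplies $\beta$ by at least $1+\kappa/(4K_0)$. That stage then has at most $CK_0\log(2d)$ steps.

*Cases (a) and (b).* If $\delta<\rho^2$, there are at most $C\log(1+\rho^2/\delta)$ stages and anchors, and Minkowski's inequality gives both bounds. If $\delta\ge\rho^2$, only stage 0 occurs and no anchor is computed, which gives (b). In case (a) we then have $N\le1+K_0\rho^2/(\kappa\delta)$, and $d\rho^2/\delta\le\mathcal I/\log2$.

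*Case (c).* Let $J$ be the first $i\ge1$ at which the test of line 1 succeeds. Since $\mathbb E|\Theta_{b_j}/b_j|^2\le2d\rho^2$, Markov's inequality gives

$$\mathbb P(J>j)\le C2^{-j}dA^2\rho^2(1+d\rho^2)\le C2^{-j}d^2(1+A\rho)^4.$$

Moreover, $N\le CK_0\log(2d)+C\sum_{j\ge1}K_j\mathbf 1_{\{J>j\}}$. By the Minkowski and Hölder inequalities,

$$\|N\|_{L^2}\le Cd\log(2d)+Cd\sum_{j\ge1}\mathbb P(J>j)^{1/4}\le Cd\log(2d(1+A\rho)).\qquad∎$$

### D.3 Proof of Theorem 1

Freeze both chains after termination, and set $\eta_k=0$ from then on. Let $P_n$ and $\hat P_n$ be the laws of the first $n$ steps of the ideal chain and of Algorithm 2. By Lemma 9 and Proposition 5(a), after a common history their next draws have laws $\nu_{\nabla f}$ and $\nu_g$.

We use the adaptive composition argument for Rényi divergences (see Feldman and Zrnic, 2021). By Proposition 5(b), the process

$$\Big(\frac{d\hat P_n}{dP_n}\Big)^q\exp\Big(-Cq^2\sum_{k\le n}\eta_k^2\Big)$$

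is a supermartingale under the ideal law. Lemma 9 then gives

$$\int(d\hat P_n/dP_n)^q\,dP_n\le e^{Cq^2\mathcal E^2}\qquad\text{for all }n\text{ and all }q\ge1.\tag{11}$$

The same argument applies with the two chains exchanged.

Let $N_n$ be the part of $N$ accumulated during the first $n$ steps. By Cauchy–Schwarz, (11) with $q=2$, and $\mathcal E\le1$,

$$\int N_n\,d\hat P_n\le C\|N\|_{L^2},$$

where the norm refers to the ideal chain. By monotone convergence and Lemma 10, Algorithm 2 terminates almost surely and its mean value of $N$ satisfies the stated bounds. Given the past, each step costs at most $C$ evaluations on average, and each anchor costs $2d$. This proves (a), (b) and (c).

Finally, map an $n$-step history to its output if it has terminated, and to $0$ otherwise. The images of $\hat P_n$ and $P_n$ converge in TV to $\hat p$ and $p_\delta$. Data processing, lower semicontinuity and (11) bound both divergences in (3) by $Cq^2\mathcal E^2/(q-1)$. This proves (3) for $q\ge2$. For $1\le q<2$, use $\mathrm R_q\le\mathrm R_2$. ∎

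### D.4 Proof of Corollary 2

We first check A1. Integrating along rays gives $p_{\rm data}(x)\le p_{\rm data}(0)\exp(d_1|x|-\mathtt m_1|x|^2/2)$. For $0\le r\le\mathtt m_1/4$, let $v_r^2$ be the second moment of the law proportional to $e^{r|x|^2}p_{\rm data}$. The divergence of $x\,e^{r|x|^2}p_{\rm data}(x)$ integrates to zero, so

$$(\mathtt m_1-2r)v_r^2\le d+d_1v_r\le d+\mathtt m_1v_r^2/4+d_1^2/\mathtt m_1.$$

Hence $v_r^2\le d\rho^2$. Now $v_r^2$ is the derivative of $r\mapsto\log\mathbb Ee^{r|Y|^2}$, and $\rho^{-2}\le\mathtt m_1/4$. Integrating over $[0,\rho^{-2}]$ gives A1.

Next, $e^{\alpha u}\mathbf X_u\sim p_t$ for $t=(e^{2\alpha u}-1)/\alpha$, with $t=2u$ if $\alpha=0$. Given the estimate $\tilde s$ of the score of $\mathbf X_u$, set $s(t,x)=e^{-\alpha u}\tilde s(u,e^{-\alpha u}x)$. Then A2 holds with $M(t)=\mathtt M(1+\alpha t)^{-1/2}$ and $\mathcal E^2=\mathtt M^2(1+2U)$. Theorem 1(c) and Pinsker's inequality give the result. ∎

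## E The Lower Bound

The statement of Theorem 3 is invariant under dilations, so we take $\rho=2$. The reference target is then $\gamma$, and we write $p^0_t=\mathcal N(0,(1+t)I_d)$. Put $H=d+\mathcal I$.

### E.1 A Periodic Modulation

Let $n_\tau$ be the density of $\mathcal N(0,\tau)$ on $\mathbb R$. Define

$$\Psi_\tau(u)=\sum_{k\in\mathbb Z}n_\tau(u-k-\tfrac12)=1+2\sum_{k\ge1}(-1)^ke^{-2\pi^2k^2\tau}\cos(2\pi ku),\qquad\Phi_\tau=e^{-H}+\Psi_\tau.$$

The second expression for $\Psi_\tau$ follows from Poisson summation. Both functions are even and 1-periodic.

**Lemma 11.** *For all $\tau>0$, we have $e^{-1/(8\tau)}\le\Psi_\tau(0)\le1$. If $\mathrm{dist}(u,\mathbb Z)\le1/4$, then*

$$|(\log\Phi_\tau)'(u)|\le C_1H^2\,\frac{\mathrm{dist}(u,\mathbb Z)}{1+\tau},$$

*where $C_1\ge4$ is a universal constant.*

*Proof.* At $u=0$ the Fourier series is alternating, so $1-2e^{-2\pi^2\tau}\le\Psi_\tau(0)\le1$. This gives the lower bound for $\tau\ge2/\pi$. For $\tau\le2/\pi$, use $\Psi_\tau(0)\ge2n_\tau(1/2)\ge e^{-1/(8\tau)}$.

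Since $(\log\Phi_\tau)'(0)=0$, it remains to show that $|(\log\Phi_\tau)''|\le CH^2/(1+\tau)$ on $[-1/4,1/4]$. We use $|(\log\Phi_\tau)''|\le|\Psi_\tau''|/\Phi_\tau+(\Psi_\tau'/\Phi_\tau)^2$ and distinguish three ranges.

- Let $\tau\ge1$. The Fourier series gives $\Psi_\tau\ge1/2$ and $|\Psi_\tau'|+|\Psi_\tau''|\le Ce^{-\tau}$.
- Let $1/(64H)\le\tau\le1$, and write $r_k=u-k-1/2$. Some $|r_k|$ is at most $1/2$. So, for every $\tau\le1$, the mean of $r_k^2$ under weights proportional to $n_\tau(r_k)$ is at most $\sum_kr_k^2e^{-(r_k^2-1/4)/2}\le C$. Hence $|\Psi_\tau^{(i)}|\le C\tau^{-i}\Psi_\tau$ for $i=1,2$, which gives the bound $CH^2$.
- Let $\tau\le1/(64H)$. Every $|r_k|$ is at least $1/4$, so $\Psi_\tau\le C\tau^{-1/2}e^{-1/(32\tau)}$. For $i=1,2$, it follows that $|\Psi_\tau^{(i)}|/\Phi_\tau\le C\tau^{-5/2}e^{H-1/(32\tau)}\le C\tau^{-5/2}e^{-1/(64\tau)}\le C$. ∎

### E.2 The Alternative Targets

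Let $Q=\lceil2C_1H^2/\varepsilon_0\rceil\ge8$ and $\zeta=4/\delta$, so that $\mathcal I=d\log(1+\zeta)$.

**Lemma 12.** *Let $w\in\mathbb R^d$ satisfy $1\le d|w|^2\le4\sqrt{1+\zeta}$. There are a target $p^w$ and a continuous estimate $s^w$ with the following properties.*

*(a) A1 and A2 hold, with $\mathcal E\le\varepsilon_0$ and $tM(t)\le\rho$.*

*(b) We have $s^w(t,x)=\nabla\log p_t^0(x)$ whenever $\mathrm{dist}(\langle w,x\rangle/(1+t),\mathbb Z)\le1/Q$.*

*(c) The set $\mathsf A_w=\{x:\mathrm{dist}(\langle w,x\rangle,\mathbb Z)\le1/4\}$ satisfies $p^w_\delta(\mathsf A_w)\le3e^{-\mathcal I/512}$.*

*Proof.* Define the probability measure

$$p^w=\frac1{\Phi_{|w|^2}(0)}\Big[e^{-H}\gamma+\sum_{k\in\mathbb Z}n_{|w|^2}(k+\tfrac12)\;\gamma\big(\,\cdot\mid\langle w,y\rangle=k+\tfrac12\big)\Big].$$

We have $e^{|y|^2/4}\gamma=2^{d/2}\mathcal N(0,2I_d)$. Lemma 11 and $|w|^2\ge1/d$ therefore give

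$$\int e^{|y|^2/4}dp^w=2^{d/2}\,\frac{\Phi_{2|w|^2}(0)}{\Phi_{|w|^2}(0)}\le2^{d/2}e^{d/8}\le e^d,$$

which is A1.

Put $u=\langle w,x\rangle/(1+t)$ and $\tau=|w|^2t/(1+t)$. For $Y\sim\gamma$, the law of $\langle w,Y\rangle$ given $Y+\sqrt tZ=x$ is $\mathcal N(u,\tau)$. Hence $p_t^w(x)=p_t^0(x)\Phi_\tau(u)/\Phi_{|w|^2}(0)$, and

$$\nabla\log p_t^w(x)-\nabla\log p_t^0(x)=\frac w{1+t}(\log\Phi_\tau)'(u).$$

Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals 1 within distance $1/Q$ of $\mathbb Z$ and vanishes beyond distance $2/Q$. Set

$$s^w(t,x)=\chi(u)\nabla\log p_t^0(x)+(1-\chi(u))\nabla\log p_t^w(x).$$

Then (b) holds. By Lemma 11, for every $t>0$ the error of $s^w$ is at most

$$M(t)=\frac{\varepsilon_0|w|}{(1+t)(1+\tau)}.$$

This function is nonincreasing in $t$. Since $d\tau=|w|^2(1+t)^{-2}dt$, we get $\int_0^\infty M^2dt\le\varepsilon_0^2$. Since $\tau\le|w|^2$, we also get $tM(t)\le\varepsilon_0\sqrt\tau/(1+\tau)\le\rho$. This proves (a).

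For (c), the component $\gamma$ of $p^w$ has weight at most $e^{-H+d/8}\le e^{-\mathcal I}$. Under every other component, $Y+\sqrt\delta Z\in\mathsf A_w$ requires $\sqrt\delta|\langle w,Z\rangle|\ge1/4$. This has probability at most $2\exp(-1/(32\delta|w|^2))$. Finally, the inequality $\log(1+\zeta)\le\zeta/\sqrt{1+\zeta}$ gives

$$\frac1{32\delta|w|^2}\ge\frac{d\zeta}{512\sqrt{1+\zeta}}\ge\frac{\mathcal I}{512}.\qquad∎$$

### E.3 Proof of Theorem 3

Let $\mathcal W$ be a maximal $d^{-1/2}$-separated subset of the centered ball of radius $d^{-1/2}(1+\zeta)^{1/4}$. Comparing volumes gives $|\mathcal W|\ge(1+\zeta)^{d/4}=e^{\mathcal I/4}$. Every nonzero difference of two elements of $\mathcal W$ satisfies the hypothesis of Lemma 12.

Run the sampler on the scores $\nabla\log p_t^0$. Let $N_0$ be its expected number of evaluations, which we may assume finite, and put $n=\lfloor2N_0\rfloor+1$. With probability at least $1/2$ over its random seed, it makes at most $n-1$ queries.

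Fix such a seed, with queries $(t_i,x_i)$ and output $x^\star$. Consider the vectors $x_i/(1+t_i)$ together with $x^\star$, of which there are at most $n$. Divide $\mathbb R/\mathbb Z$ into $Q$ equal arcs. Classify the elements of $\mathcal W$ by the arcs containing their inner products with these vectors. There are at most $Q^n$ classes. By Cauchy–Schwarz, two independent uniform elements $w_1,w_2$ are distinct and in the same class with probability at least $Q^{-n}-|\mathcal W|^{-1}$.

On this event put $w=w_1-w_2$. By Lemma 12(b) and induction on the queries, the run on $s^w$ with the same seed receives the same answers. It therefore outputs $x^\star$, which lies in $\mathsf A_w$.

Suppose first that $2Q^n\le e^{\mathcal I/4}$. Averaging over the seed and the pair, we find a fixed $w$ for which the output law $\hat p^w$ on $s^w$ satisfies $\hat p^w(\mathsf A_w)\ge Q^{-n}/4$. By Lemma 12(a), the guarantee of the sampler applies to $(p^w,s^w)$. Thus (2) and Lemma 12(c) give

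$$Q^{-n}/4\le9\,e^{-(1-1/q)\mathcal I/512}.$$

Since $Q^2\ge36$, we obtain $(n+2)\log Q\ge(1-1/q)\mathcal I/512$. This inequality also holds if $2Q^n>e^{\mathcal I/4}$. The theorem follows from $n+2\le2N_0+3$ and $\log Q\le C\log(2H/\varepsilon_0)$. ∎

## F Proof of Proposition 4

We use Theorem 1.1 of Chen et al. (2026b), with trade-off parameter $d^{-1/2}$ and with $d$ as the bound on the intrinsic dimension. Let $\mathbb E|Y|^2\le d$ and $\delta,\varepsilon\in(0,1)$, and let $\varepsilon_{\rm sc}^2=\sup_{t\ge\delta}t\,\mathbb E_{p_t}|s-\nabla\log p_t|^2$. That theorem provides a sampler with at most $2\sqrt d\,\ell^6$ evaluations whose TV distance to $p_\delta$ is at most $\varepsilon+d^{1/4}\ell^3\varepsilon_{\rm sc}$, where $\ell\le C\log(2d/(\delta\varepsilon))$.

Here A1 gives $\mathbb E|Y|^2\le d$, and $\varepsilon_{\rm sc}\le\mathcal E$ because $M$ is nonincreasing. With $\varepsilon=d^{-2q-1}$, this sampler has an output law $\hat p_1$ with TV error $\varepsilon_1=O(d^{-2q})$. Let $\hat p_2$ be the output law in Theorem 1(b). Put $r=1/(2\sqrt d)$ and $\hat p=(1-r)\hat p_1+r\hat p_2$. Sampling this mixture has the claimed expected cost.

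Let $\mathsf G$ be the set on which the density of the absolutely continuous part of $\hat p_1$ is at least $(1-r)p_\delta$. Then $p_\delta(\mathsf G^{\rm c})\le\varepsilon_1/r$. We have $\hat p\ge(1-r)^2p_\delta$ on $\mathsf G$, and $\hat p\ge r\hat p_2$ everywhere. Cauchy–Schwarz and (3) at order $2q-1$ give

$$\int(p_\delta/\hat p)^{q-1}dp_\delta\le(1-r)^{-2(q-1)}+r^{1-q}(\varepsilon_1/r)^{1/2}e^{Cq^2\mathcal E^2}=1+O(d^{-1/2}).$$

Taking logarithms completes the proof. ∎
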